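# Cuts and Sketches of the Backbone in the Weighted Maximum Satisfiability Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backbone of a weighted MAX-SAT instance consists of the literals shared by all optimal solutions. Jiang, Xuan and Hu proved that no fixed fraction of it can be retrieved in polynomial time unless $P=NP$. We show that much weaker information is already intractable, even when all $n$ variables belong to the backbone. First, for clauses of unrestricted length and unless $P=NP$, no deterministic polynomial time algorithm finds a linear inequality that holds at the optimum and fails on an inverse polynomial fraction of all assignments. In particular, one cannot name $O(\log n)$ literals on distinct variables of which even one lies in the backbone. Second, we allow an arbitrary test, to be written down by a polynomial time algorithm, that distinguishes the optimum from a random assignment. For weighted MAX-$k$-SAT with fixed $k\ge3$, a test of $n^{\alpha}$ bits with advantage $n^{-\beta}$, where $\alpha+2\beta<k-1$, implies $NP\subseteq coAM$. Conversely, $O(n^{k-1}\log n)$ bits suffice for constant advantage. Hence $k-1$ is the exact exponent for constant advantage, unless the polynomial hierarchy collapses.

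## 1. Introduction

In the weighted Maximum Satisfiability problem (weighted MAX-SAT), one is given clauses with positive weights and seeks an assignment that satisfies clauses of the greatest total weight. The problem is NP-hard, so it is often attacked by local search. A successful way to steer such a search is to estimate the backbone, that is, the literals on which all optimal solutions agree [1, 2]. The estimate need not be correct. It is meant only to favor a part of the search space where the optimum is more likely to lie.

Several limits on backbone estimation are known. Jiang, Xuan and Hu [1] showed that retrieving a fixed fraction of the backbone in weighted MAX-SAT is NP-hard, and their proof applies even to a single literal. For SAT, Kilby et al. [3] proved that backbones are hard to approximate. Hemaspaandra and Narváez [4] gave formulas with obvious backbone variables whose values are hard to find if factoring is hard.

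When the solution is unique, estimating the backbone by a complete assignment is the Hamming approximation problem [5, 6]. Sheldon and Young [6] proved that distance $n/2+O(\sqrt{n\log n})$ is NP-hard to attain for a universal verifier, and they asked about 3-SAT. According to the account in [7], Koch settled that question and Mizohata covered every constant in the $O(\cdot)$ term. Zabokritskiy [7] proved that, for 3-SAT and $\beta<1/2$, getting a majority of the variables right with probability $1/2+n^{-\beta}$ implies $RP=NP$. These results prescribe the form of the answer. They do not cover an algorithm that chooses which variables to bet on, how to weight its bets, or what kind of statement to make. For 3-SAT no hardness result of that generality can hold, since any one input clause is a true statement about the solution that excludes at least an eighth of all assignments.

In this paper, we prove hardness results of that generality for weighted MAX-SAT. Firstly, under the assumption $P\ne NP$ used in [1], we rule out finding any valid linear inequality that excludes an $n^{-c}$ fraction of the assignments (Theorem 1). As in [1], the clause length is unrestricted here. Single literals, short clauses, Hamming balls and weighted votes are all special cases, so both theorems of [1] follow. Secondly, in our main result, we remove every restriction on the form of the answer except its length. For weighted MAX-$k$-SAT with $k\ge 3$, and unless $NP\subseteq coAM$, no randomized polynomial time algorithm writes a test of $n^\alpha$ bits that favors the optimum over a random assignment by $n^{-\beta}$, when $\alpha+2\beta<k-1$ (Theorem 2). The test may take unlimited time to evaluate. Finally, we attain constant advantage with $O(n^{k-1}\log n)$ bits (Theorem 3). For comparison, compressing an instance while preserving the answer to the decision problem has exponent $k$ for polynomial weights, unless $NP\subseteq coNP/poly$ [8].

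The proofs use several earlier ideas. Searching for a witness through a short list of prefixes appears in Sivakumar [9], and [7] credits its use in Hamming approximation to Ren. Theorem 1 combines it with the nets of Rabani and Shpilka [10] and the biased instances of [1]. Packing many instances into one, and arguing that a short output says little about most of them, comes from instance compression [11-13]. The link to statistical zero knowledge is Drucker's [13]. As reported in [7], Li derived $NP\subseteq SZK$ from an advantage $c/\sqrt n$, with $c>\sqrt{\ln 2}$, in Hamming approximation. Our instances for Theorem 2 are modeled on higher-order Hopfield networks [14, 15], which store about $n^{k-1}$ patterns at or near local optima. The main new step is to attach a different computation to each of almost that many patterns and to determine the global optimum exactly.

Section 2 gives the definitions and the results we cite. Section 3 treats linear inequalities, and Section 4 treats arbitrary tests. Section 5 presents the matching algorithm, and Section 6 concludes.

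## 2. Preliminaries

This section fixes the notation and defines the two tasks. Assignments are vectors in $\{\pm1\}^n$, with $+1$ meaning true, and $\mu$ is the uniform measure. We write $x_A=\prod_{g\in A}x_g$, and $[E]$ for the indicator of $E$. Logarithms are binary.

**Definition 1.** A *weighted MAX-SAT* instance is a list of clauses on $n$ variables, with positive integer weights written in binary. An assignment is *optimal* if it maximizes the weight of the satisfied clauses. In *weighted MAX-$k$-SAT*, every clause has at most $k$ literals.

**Definition 2.** The *backbone* is the set of literals true in every optimal assignment. It is *full* if it has $n$ literals, that is, if there is a unique optimal assignment $x^*$.

Algorithms are required to succeed only on instances with a full backbone and sufficiently large $n$. This convention makes the hardness results stronger.

**Definition 3.** A *backbone cut of volume $\varepsilon$* is an inequality $\langle a,x\rangle\ge b$ with rational coefficients that holds at $x^*$ and fails on a set of measure at least $\varepsilon$. A set of the form $\{x:\langle a,x\rangle<b\}$ is a *halfspace*.

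**Definition 4.** A *backbone sketch of length $s(n)$* consists of a randomized polynomial time algorithm, which maps an instance to a string $\sigma$ of at most $s(n)$ bits, together with sets $T_\sigma\subseteq\{\pm1\}^n$. The set $T_\sigma$ depends only on $n$ and $\sigma$, and it need not be computable. The sketch has *advantage* $\varepsilon(n)$ if, on every instance with a full backbone,
$$\mathbb E\big([x^*\in T_\sigma]-\mu(T_\sigma)\big)\ge\varepsilon(n).$$

For example, one backbone literal is a cut of volume $1/2$, and it gives a sketch of length $O(\log n)$ and advantage $1/2$. A guessed assignment, together with a Hamming ball of fixed radius around it, gives a sketch of length $n$.

**Definition 5.** Our circuits consist of NAND gates, and the *size* $m$ of a circuit counts its inputs and gates. A *prefix* $\pi$ assigns values to an initial segment of the inputs. The set $\mathrm{Sol}(\pi)\subseteq\{\pm1\}^m$ contains, for each accepted input extending $\pi$, the vector of values of all inputs and gates. The prefix is *live* if $\mathrm{Sol}(\pi)\neq\emptyset$.

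Circuits of bounded size can be solved by exhaustive search, so we always take $m$ sufficiently large. We use four published results.

**Fact 1** [10]. For each fixed $c$, one can construct in deterministic time $n^{O(1)}$ a subset of $\{\pm1\}^n$ that meets every halfspace of measure at least $n^{-c}$.

**Fact 2** [16]. There is a randomized polynomial time map that sends unsatisfiable circuits to unsatisfiable circuits. It sends a satisfiable circuit of size $m$, with probability $\Omega(1/m)$, to a circuit with exactly one accepted input.

**Fact 3** [17, 18]. In the promise problem *Entropy Difference*, two circuits sampling distributions $X,Y$ are given. The answer is yes if $\mathrm{Ent}(X)-\mathrm{Ent}(Y)\ge1$ and no if $\mathrm{Ent}(X)-\mathrm{Ent}(Y)\le-1$, where $\mathrm{Ent}$ is Shannon entropy. Suppose a language is decided in randomized polynomial time, with bounded error, using an oracle for this problem, whatever the oracle answers outside the promise. Then the language is in $AM\cap coAM$.

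**Fact 4** (Bonami's lemma; see [19]). A polynomial $\lambda$ of degree at most $d$ on $\{\pm1\}^n$ satisfies $\mathbb E\lambda^4\le9^d(\mathbb E\lambda^2)^2$.

We also recall that $NP\subseteq coAM$ implies the collapse of the polynomial hierarchy [20].

## 3. Computational Complexity for Backbone Cuts

### 3.1 Prefix Lists and Halfspaces

Lemma 1 reduces search to discarding one prefix out of many. Lemma 2 shows that a large halfspace contains many whole subcubes.

**Lemma 1.** Let $C$ be a satisfiable circuit of size $m$, and let $t\ge2$. Suppose a procedure, given any $t$ distinct prefixes of equal length, names one of them, and the named prefix is never the only live one among the $t$. Then an accepted input of $C$ can be found with at most $mt$ calls and $(mt)^{O(1)}$ further time.

**Proof.** We keep a list of fewer than $t$ prefixes, starting from the empty prefix. In each round, we replace every member by its two one-bit extensions. While the list has at least $t$ members, we apply the procedure to $t$ of them and delete the named one. The list always contains a live prefix, and a round needs at most $t$ calls. When the prefixes are complete inputs, we evaluate $C$ on each of them. ∎

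**Lemma 2.** Let $q=64m^2+1$ and $n=2mq$, and partition the variables into blocks $B_1,\dots,B_q$ of size $2m$. Let $H$ be a halfspace with $\mu(H)\ge\varepsilon\ge2e^{-m/2}$. Then there are a block $B_j$ and a halfspace $H'$ with $\mu(H')\ge\varepsilon^2/11$ such that every point agreeing outside $B_j$ with a point of $H'$ lies in $H$.

**Proof.** Let $H=\{x:\langle a,x\rangle<b\}$. After negating variables, we may assume that all $a_\nu\ge0$. Choose the block $B_j$ that minimizes $\omega=\sum_{\nu\in B_j}a_\nu$, and put
$$H'=\Big\{x:\sum_{\nu\notin B_j}a_\nu x_\nu<b-\omega\Big\}.$$
Only the bound on $\mu(H')$ needs proof.

In each of the other $64m^2$ blocks, mark one coordinate with $a_\nu\ge\omega/(2m)$. Draw $x$ uniformly. Form $x'$ by overwriting each marked coordinate with $-1$, independently with probability $1/(8m)$. The number of coordinates that actually change is binomial with mean $4m$. By the Chernoff bound, it is at least $2m$ except with probability $e^{-m/2}$.

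If $x\in H$, the sum defining $H'$ is less than $b+\omega$ at $x$. If at least $2m$ coordinates change, this sum drops by at least $2\omega$. Hence $\Pr[x'\in H']\ge\varepsilon/2$.

The density of $x'$ with respect to $\mu$ has second moment $(1+1/(64m^2))^{64m^2}\le e$. The Cauchy-Schwarz inequality gives $(\varepsilon/2)^2\le e\,\mu(H')$, and $4e<11$. ∎

### 3.2 Computational Complexity for Finding a Cut

We now place each prefix in its own subcube, in such a way that every large cut removes one of the subcubes entirely.

**Theorem 1.** Fix $c>0$. Unless $P=NP$, no deterministic polynomial time algorithm finds a backbone cut of volume $n^{-c}$ in weighted MAX-SAT.

**Proof.** Suppose such an algorithm exists. We build the procedure of Lemma 1 for a circuit of size $m$.

Take $q$, $n$ and the blocks from Lemma 2. In each block, call $m$ variables *left* and the other $m$ *right*. Let $\mathcal N$ be the set from Fact 1 for measure $n^{-2c-1}$. Put $t=q|\mathcal N|$, which is polynomial in $m$, and index the $t$ given prefixes $\pi_i$ by the pairs $i=(j,h)$ with $1\le j\le q$ and $h\in\mathcal N$.

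Give each $i=(j,h)$ an *address*, which is an assignment to all left variables that agrees with $h$ outside $B_j$. There are $2^m\ge t$ choices for each $i$, so we can choose distinct addresses greedily. Let $K_i$ be the subcube in which the left variables equal this address and the right variables outside $B_j$ agree with $h$. Its free variables are the $m$ right variables of $B_j$. On these variables, write a CNF formula $\phi_i$ with solution set $\mathrm{Sol}(\pi_i)$, using the usual gate clauses and unit clauses.

Let $\Psi$ consist of two kinds of clauses.

(1) Order the left variables. For each minimal initial assignment to them that extends to no address, include the clause forbidding it. There are at most $tn$ such clauses, and they force the left variables to form an address.

(2) For each $i$, consider the clauses of $\phi_i$ and the unit clauses that fix the right variables of $K_i$ outside $B_j$. For each such clause $\Gamma$, include the clause "the left variables differ from address $i$, or $\Gamma$".

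The formula $\Psi$ has polynomial size and no new variables. Its solutions are exactly the points that lie in some $K_i$ and whose free part satisfies $\phi_i$.

Give each clause of $\Psi$ weight $2^n$. Following the biasing idea of [1], add the unit clause $x_\nu$ with weight $2^{\nu-1}$ for each $\nu$. Distinct assignments have distinct values modulo $2^n$, so the backbone is full. Moreover, $x^*$ satisfies $\Psi$ whenever $\Psi$ is satisfiable.

Run the algorithm, and let $H$ be the halfspace on which its inequality fails. Lemma 2 gives $B_j$ and $H'$ with $\mu(H')\ge n^{-2c-1}$, so $H'$ contains some $h\in\mathcal N$. Thus $K_{(j,h)}\subseteq H$. We can find an index $i$ with $K_i\subseteq H$ by maximizing the linear form over each subcube, and we name $\pi_i$.

If some given prefix is live, then $x^*\in K_{i'}$ for a live $\pi_{i'}$. Since $x^*\notin H$, we have $i'\ne i$. Lemma 1 now solves circuit satisfiability in polynomial time. ∎

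**Corollary 1.** Fix $c>0$. Unless $P=NP$, no deterministic polynomial time algorithm for weighted MAX-SAT outputs $\ell\ge1$ literals on distinct variables, with $\ell$ of its own choosing, of which more than
$$\max\{0,\ \ell/2-c\sqrt{\ell\log n}\}$$
lie in the backbone.

**Proof.** Let $r$ be the integer part of this maximum. The statement that at least $r+1$ of the literals are true is a linear inequality. The binary entropy function satisfies $1-H_2(p)\le(1-2p)^2$. Hence the inequality fails on a set of measure at least
$$2^{-\ell}\binom{\ell}{r}\ge\frac{2^{-\ell(1-H_2(r/\ell))}}{\ell+1}\ge\frac{2^{-(\ell-2r)^2/\ell}}{\ell+1}.$$
This is $n^{-O(1)}$, because $0\le\ell-2r\le2c\sqrt{\ell\log n}+2$. So Theorem 1 applies. ∎

The theorems of [1] concern the case in which all $\ell$ literals are correct. Corollary 1 allows more than half of them to be wrong. For $\ell\le4c^2\log n$, it allows all but one to be wrong.

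## 4. Computational Complexity for Backbone Sketches

The instances of Section 3 have long clauses, and their subcubes follow a fixed pattern that a nonlinear test can recognize. In this section we fix $k\ge3$ and build instances with clauses of length at most $k$, in which each prefix is tied to an independent uniform point.

### 4.1 Circuits and Superposed Instances

Let a circuit of size $m\ge k$ and distinct prefixes $\pi_1,\dots,\pi_t$ of equal length be given. Put
$$L=28m,\qquad W=2^{19}L^7,\qquad Q=kW+L,\qquad M=m+k+1\le Q.$$

For $0/1$ values $a,b,c$, the product $(a+b+2c-2)(a+b+2c-3)$ is zero if $c=\mathrm{NAND}(a,b)$ and a positive integer otherwise. Sum these products over the gates. Add one minus the output value, and add the number of disagreements with $\pi_j$. Multiply by $-4$ and pass to $\pm1$ variables. The result is a multilinear polynomial
$$f_j(w)=\sum_{|S|\le2}f_{j,S}\,w_S$$
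with integer coefficients, which is $0$ on $\mathrm{Sol}(\pi_j)$ and at most $-1$ elsewhere on $\{\pm1\}^m$. A gate contributes at most $24$ to the sum of the absolute coefficients, and an input or the output contributes at most $4$. Hence $\sum_S\max_j|f_{j,S}|\le L$.

Let $z=(y_0,y_1,\dots,y_k,w_1,\dots,w_m)$, with coordinates numbered $g=0,\dots,M-1$. Define
$$P_j(z)=W\sum_{b=1}^k y_0\prod_{\substack{1\le b'\le k\\ b'\ne b}}y_{b'}\;+\;\sum_{|S|\le2}f_{j,S}\;y_0\,y_1\cdots y_{k-1-|S|}\;w_S .$$
We call the terms of the first sum *frame terms* and those of the second *circuit terms*. Every term is multilinear, has degree exactly $k$ and contains $y_0$. Writing $P_j=\sum_Ac_{j,A}z_A$ and $c_A=\max_j|c_{j,A}|$, we have $\sum_Ac_A\le Q$.

Let $\iota$ multiply coordinate $0$ by $(-1)^{k-1}$ and every other coordinate by $-1$. Then $P_j(\iota z)=P_j(z)$.

**Definition 6.** Fix an integer $D\ge70$. Let $N=Q^D$ and $n=MN$, and suppose that
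$$t\le N^{k-1}/Q^{70}.\tag{1}$$
Split $x\in\{\pm1\}^n$ into groups $x^{(0)},\dots,x^{(M-1)}$ of $N$ variables each. Draw independent uniform *patterns* $h_1,\dots,h_t\in\{\pm1\}^n$, and define $\rho_j(x)\in[-1,1]^M$ by $\rho_{j,g}(x)=\langle x^{(g)},h_j^{(g)}\rangle/N$. Put
$$F(x)=\sum_{j=1}^tP_j(\rho_j(x)),\qquad R(x)=\sum_{j=1}^t\prod_{g=0}^{k-2}\rho_{j,g}(x),\qquad \Phi=3tN^{2k-1}F+N^{k-1}R .$$
The polynomial $\Phi$ is multilinear in $x$, has degree at most $k$ and has integer coefficients. For each of its nonzero terms $\gamma x_A$, take the $2^{|A|-1}$ clauses that each forbid one assignment to $A$ with $\gamma x_A<0$, and give them weight $2|\gamma|$. These clauses form the *superposed instance*.

The weight satisfied by $x$ equals $\Phi(x)$ plus a constant. The instance is computable from the patterns in time polynomial in $m$, and its weights are at most $6Qt^2N^{k-1}\le n^{3k}$.

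### 4.2 Backbone of the Superposed Instance

Throughout this subsection, we assume that exactly one pair $(i^*,w^*)$ satisfies $w^*\in\mathrm{Sol}(\pi_{i^*})$, and we put $z^*=(1,\dots,1,w^*)$. Lemma 3 shows that mixing several patterns does not pay. Lemma 4 bounds the interference between patterns. Lemma 5 combines the two.

Call $z\in\{\pm1\}^M$ *aligned* if all $k$ frame monomials equal $1$. This means that $y_1=\dots=y_k=\tau$ and $y_0=\tau^{k-1}$ for some sign $\tau$, and then $P_j(z)=kW+f_j(\tau w)$. If $z$ is not aligned, then $P_j(z)\le(k-2)W+L\le kW-W-1$. Call $(j,z)$ *correct* if $j=i^*$ and $z\in\{z^*,\iota z^*\}$. We have shown that $P_{i^*}(z^*)=kW$ and
$$P_j(z)\le kW-W\,[z\text{ is not aligned}]-[(j,z)\text{ is not correct}].\tag{2}$$

**Lemma 3.** Let $\rho_1,\dots,\rho_t\in\mathbb R^M$ satisfy $\sum_j\rho_{j,g}^2\le1$ for every $g$. Suppose that $\sum_jP_j(\rho_j)\ge kW-\eta$, where $0\le\eta<1/(2M+2)$. Then $\rho_{i^*}$ is within $4\eta$ of $z^*$ or of $\iota z^*$ in the maximum norm.

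**Proof.** Write $\rho_{j,A}=\prod_{g\in A}\rho_{j,g}$. The index set $A$ of any term contains $0$ and two further indices $g,g'$. By Cauchy-Schwarz, for every set $J$,
$$\sum_{j\in J}|\rho_{j,A}|\le\max_{j\in J}|\rho_{j,0}|\,\Big(\sum_{j\in J}\rho_{j,g}^2\Big)^{1/2}\Big(\sum_{j\in J}\rho_{j,g'}^2\Big)^{1/2}.\tag{3}$$
In particular, $\sum_j|\rho_{j,A}|\le1$, so the circuit terms contribute at most $L$ in total. It follows that every frame term satisfies
$$\sum_j\rho_{j,A}\ge1-\zeta,\qquad\text{where }\zeta=2L/W=(512L^3)^{-2}.$$

Let $i$ maximize $|\rho_{i,0}|$. By (3), $|\rho_{i,0}|\ge1-\zeta$, so $\sum_{j\ne i}\rho_{j,0}^2\le2\zeta$. Applying (3) to the indices $j\ne i$, we get $\rho_{i,A}\ge1-\zeta-\sqrt{2\zeta}\ge1-3\sqrt\zeta$ for every frame term.

Let $Z\in\{\pm1\}^M$ have independent coordinates with $\mathbb EZ=\rho_i$. Put
$$u=\Pr[Z\text{ is not aligned}],\qquad v=\Pr[(i,Z)\text{ is not correct}].$$
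A union bound over the $k\le L$ frame terms gives $u\le\frac32k\sqrt\zeta\le1/(256L^2)$. By multilinearity and (2),
$$P_i(\rho_i)=\mathbb EP_i(Z)\le kW-Wu-v.$$

Changing one of the coordinates $0,\dots,k$ of an aligned vector destroys alignment. Changing any one coordinate of $z$ in a correct pair destroys correctness. Conditioning on the other coordinates therefore shows that $(1-|\rho_{i,g}|)/2$ is at most $u$ for $g\le k$, and at most $v$ for every $g$. Hence $\sum_{j\ne i}\rho_{j,g}^2\le1-\rho_{i,g}^2$ is at most $4u$ for $g\le k$, and at most $4v$ for every $g$. By (3),
$$\sum_{j\ne i}P_j(\rho_j)\le kW(4u)^{3/2}+L(4u)^{1/2}(4v)\le8L\sqrt u\,(Wu+v)\le\tfrac12(Wu+v).$$

Adding the last two displays gives $v\le2\eta<1$, so $i=i^*$. The vector $Z$ equals the sign vector of $\rho_i$ with probability at least $1-Mv>v$. This sign vector is therefore $z^*$ or $\iota z^*$, and it is within $2v\le4\eta$ of $\rho_i$. ∎

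The next lemma is a Bernstein-type estimate, proved by the usual moment method.

**Lemma 4.** Let $d\ge2$ and $p\ge1$ be integers, and let $e_1,\dots,e_d\in\mathbb R^N$ be unit vectors. For $j\le t$ and $b\le d$, let $Y_{j,b}=\langle e_b,\xi_{j,b}\rangle$, where the $\xi_{j,b}\in\{\pm1\}^N$ are independent and uniform. Let $X_j=\gamma_j\prod_bY_{j,b}$, with constants $|\gamma_j|\le1$. Each of the following bounds holds with probability at least $1-4^{-p}$.

(a) $\big|\sum_jX_j\big|\le7\sqrt{tp+(2p)^d}$.

(b) $\big|\sum_jX_j[E_j]\big|\le7\sqrt{tp+p^2\Lambda^{2(d-2)}}$, provided that the variables $X_j[E_j]$ are independent and symmetric, and that the event $E_j$ implies $\max_b|Y_{j,b}|\le\Lambda$.

**Proof.** The even moments of $Y=Y_{j,b}$ are at most those of a standard Gaussian, so $\mathbb EY^{2a}\le(2a-1)!!$. For $1\le a\le p$, we have
$$((2a-1)!!)^2\le(2a)!,\qquad(2a-1)!!\le(2p)^{a-1},\qquad\mathbb E\big(Y^{2a}[|Y|\le\Lambda]\big)\le\Lambda^{2(a-1)}.$$
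Let $V_j$ be the $j$th summand. Use the first bound for two of its factors, and the second or third bound for the others. This gives $\mathbb EV_j^{2a}\le(2a)!\,\kappa^{a-1}$, where $\kappa=(2p)^{d-2}$ in (a) and $\kappa=\Lambda^{2(d-2)}$ in (b).

Expand $(\sum_jV_j)^{2p}$. Terms with an odd exponent have mean zero. Grouping the others by the number $r$ of distinct indices gives
$$\mathbb E\Big(\sum_jV_j\Big)^{2p}\le(2p)!\sum_{r=1}^p\binom tr\binom{p-1}{r-1}\kappa^{p-r}\le(2p)^{2p}e^p\,(t/p+\kappa)^p=\big(4e(tp+p^2\kappa)\big)^p.$$
Here we used $\binom tr\le(t/p)^rp^r/r!\le e^p(t/p)^r$ and $\binom{p-1}{r-1}\le\binom pr$. Since $4e/49<1/4$, Markov's inequality gives both bounds. ∎

**Lemma 5.** Define $x^*$ by $x^{*(g)}=z^*_g\,h_{i^*}^{(g)}$. With probability $1-O(2^{-Q})$ over the patterns, $x^*$ is the unique optimal assignment of the superposed instance.

**Proof.** Implied constants depend only on $k$ and $D$. Put
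$$\theta=Q^{-7},\qquad G(x)=\sum_{j\ne i^*}P_j(\rho_j(x)),\qquad J(x)=\{j:\max_g|\rho_{j,g}(x)|>\theta\}.$$
We first show that four properties hold with probability $1-O(2^{-Q})$. In the union bounds, there are at most $2^M$ sets $A$ with $c_A\ne0$.

*(i) For all $i\ne j$ and all $g$, we have $|\langle h_i^{(g)},h_j^{(g)}\rangle|\le N^{2/3}$.*

By Hoeffding's inequality, this fails with probability at most $2t^2M\exp(-N^{1/3}/2)$.

*(ii) For all $x$, we have $\big|\sum_{j\notin J(x)}P_j(\rho_j(x))\big|\le10Q^2\theta$.*

Fix $x$ and $A$. Apply Lemma 4(b) to the unit vectors $x^{(g)}/\sqrt N$ for $g\in A$, with $\gamma_j=c_{j,A}/c_A$, $\Lambda=\theta\sqrt N$ and $p=n$. Take $E_j$ to be the event $j\notin J(x)$. This event depends only on $h_j$ and is unchanged when $h_j^{(0)}$ is negated, so the summands are independent and symmetric. By (1), the contribution of $A$ is at most
$$7c_A\sqrt{tM/N^{k-1}+M^2\theta^{2(k-2)}}\le10c_AQ\theta$$
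in absolute value. Summing over $A$ gives the bound. The total failure probability is at most $2^{n+M}4^{-n}$.

For the remaining two properties, condition on $h_{i^*}$. This fixes $x^*$ and leaves the other patterns independent and uniform.

*(iii) We have $|G(x^*)|\le\theta$ and $R(x^*)>0$.*

Apply Lemma 4(a) with $p=Q$, taking $d=k$ for $G$ and $d=k-1$ for $R$. The term $j=i^*$ of $R(x^*)$ equals $1$. Except with probability $(2^M+1)4^{-Q}$, we obtain
$$|G(x^*)|\le7Q\sqrt{Q^{-69}+(2Q/N)^k}\le\theta,\qquad|R(x^*)-1|\le7\sqrt{Q^{-69}+(2Q/N)^{k-1}}<1.$$

*(iv) For all $x$ at Hamming distance $r$ from $x^*$, where $1\le r\le N/Q^3$, we have $|G(x)-G(x^*)|\le r/(4N)$.*

Fix $x$ and $A$. Replace the groups of $x^*$ indexed by $A$ with those of $x$, one at a time. This writes the contribution of $A$ to $G(x)-G(x^*)$ as $k$ sums over $j\neq i^*$. In each sum, the $j$th summand is $c_{j,A}N^{-k}$ times a product of $k$ inner products with distinct groups of $h_j$. One inner product uses a vector $x^{(g)}-x^{*(g)}$ of norm at most $2\sqrt r$. The others use vectors of norm $\sqrt N$.

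By Lemma 4(a) with $p=2rQ$, each sum is at most
$$\frac{14c_A\sqrt r}{N^{(k+1)/2}}\sqrt{2trQ+(4rQ)^k}=O(c_A)\,\frac rN\sqrt{\frac{tQ}{N^{k-1}}+Q^k\Big(\frac rN\Big)^{k-1}}=O(c_AQ^{-3/2})\,\frac rN$$
in absolute value. The last step uses (1) and $Q^k\,Q^{-3(k-1)}\le Q^{-3}$. Summing over $A$ gives $O(Q^{-1/2})\,r/N\le r/(4N)$. There are at most $n^r\le4^{rQ}$ points at distance $r$. The total failure probability is therefore at most $\sum_{r\ge1}k2^M4^{-rQ}=O(2^{-Q})$.

Now assume (i)-(iv), and let $x$ maximize $F$. We show first that $x$ is close to $x^*$ up to the symmetry $\iota$, and then that the distance is zero.

By (i), for every set $J$ and every $g$, the Gram matrix of the unit vectors $h_j^{(g)}/\sqrt N$ with $j\in J$ has norm at most $1+|J|N^{-1/3}$. Hence
$$\sum_{j\in J}\rho_{j,g}(x)^2\le1+|J|N^{-1/3}.\tag{4}$$
For $|J|=2\theta^{-2}$, the right side is at most $2$. So for each $g$, fewer than $2\theta^{-2}$ indices have $|\rho_{j,g}(x)|>\theta$. Thus $|J(x)|\le2Q^{15}$. Since $N\ge Q^{70}$, the right side of (4) is at most $1+\theta$ for $J=J(x)$.

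Put $\rho'_j=(1-\theta)\rho_j(x)$ for $j\in J(x)$, and $\rho'_j=0$ otherwise. Then $\sum_j(\rho'_{j,g})^2\le1$ for every $g$. By (iii), $F(x)\ge F(x^*)\ge kW-\theta$. By (ii) and homogeneity,
$$\sum_jP_j(\rho'_j)\ge(1-\theta)^k(kW-11Q^2\theta)\ge kW-12Q^{-5}.$$
Lemma 3 shows that $\rho'_{i^*}$ is within $48Q^{-5}$ of $z^*$ or $\iota z^*$. The same holds for $\rho_{i^*}(x)$, whose coordinates have the same signs and are at least as close to $\pm1$.

Let $\iota$ act on assignments by multiplying each group by the corresponding sign. This preserves $F$. Replacing $x$ by $\iota x$ if necessary, we may assume that $\rho_{i^*}(x)$ is close to $z^*$. Let $x$ differ from $x^*$ in $r_g$ positions of group $g$. Then $\rho_{i^*,g}(x)=z^*_g(1-2r_g/N)$, so
$$r=\sum_gr_g\le24Q^{-4}N\le N/Q^3.$$

Suppose that $r\ge1$. A vector $Z$ with independent $\pm1$ coordinates and mean $\rho_{i^*}(x)$ differs from $z^*$ in exactly one coordinate with probability at least $(r/N)(1-r/N)\ge r/(2N)$. In that event, $(i^*,Z)$ is not correct. By (2), $P_{i^*}(\rho_{i^*}(x))\le kW-r/(2N)$. Together with (iv), this gives $F(x)<F(x^*)$, a contradiction.

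Hence the maximizers of $F$ are exactly $x^*$ and $\iota x^*$. Since $N^kF$ takes integer values and $|R|\le t$, every maximizer of $\Phi$ maximizes $F$. Finally, $R(\iota x^*)=(-1)^{2k-3}R(x^*)=-R(x^*)$, so (iii) shows that $x^*$ is the only maximizer of $\Phi$. ∎

### 4.3 Computational Complexity for Finding a Sketch

By Lemma 5, a sketch with an advantage must carry information about the pattern of the live prefix. A short sketch cannot carry that much information about every pattern.

**Theorem 2.** Fix $k\ge3$ and $\alpha,\beta\ge0$ with $\alpha+2\beta<k-1$. Unless $NP\subseteq coAM$, weighted MAX-$k$-SAT has no backbone sketch of length $O(n^\alpha)$ and advantage $\Omega(n^{-\beta})$. This holds even when all weights are at most $n^{3k}$.

**Proof.** Suppose such a sketch exists. Increase $\alpha$ and $\beta$ slightly to rational values that still satisfy $\alpha+2\beta<k-1$. For large $n$, we may then assume that the advantage is at least $\varepsilon=n^{-\beta}$. By clocking the algorithm and padding or truncating its output, we may also assume that it outputs exactly $s=\lceil n^\alpha\rceil$ bits in polynomial time on every input.

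For a circuit of size $m$, take $N=Q^D$ and $n=MN$ as in Definition 6, and put
$$K=\lceil8/\varepsilon^2\rceil,\qquad t=Ks=O\big((QN)^{\alpha+2\beta}\big).$$
Since $\alpha+2\beta<k-1$, condition (1) holds for a sufficiently large constant $D$. All these parameters are polynomial in $m$.

We build the procedure of Lemma 1 for circuits with exactly one accepted input, using an Entropy Difference oracle. Given $t$ prefixes, let $\sigma$ be the sketch of their superposed instance. It is a random variable depending on the patterns and on the coins of the algorithm. Let $I_j$ be the mutual information between $\sigma$ and $h_j$. The patterns are independent, so
$$\sum_jI_j\le I(\sigma;h_1,\dots,h_t)\le s.$$
Thus some index $j$ has $KI_j\le1$.

Suppose that one of the prefixes is live. It is then the only live one, say $\pi_{i^*}$, and the assumption of Section 4.2 holds. Let $x^*$ be the point defined in Lemma 5. Since $n$ is polynomial in $Q$,
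$$\Pr[x^*\in T_\sigma]-\mathbb E\,\mu(T_\sigma)\ge\varepsilon-O(2^{-Q})\ge\varepsilon/2.$$
The point $x^*$ is the image of $h_{i^*}$ under a fixed bijection of $\{\pm1\}^n$. If $U$ is uniform and independent of $\sigma$, the image of $U$ lies in $T_\sigma$ with probability $\mathbb E\,\mu(T_\sigma)$. So $(\sigma,h_{i^*})$ and $(\sigma,U)$ have total variation distance at least $\varepsilon/2$. Pinsker's inequality gives $I_{i^*}\ge\varepsilon^2/2$, and hence $KI_{i^*}\ge4$.

Let $X$ consist of $K$ independent copies of $(\sigma,U)$. Let $Y_j$ consist of $K$ independent copies of $(\sigma,h_j)$ and two further uniform bits. Circuits sampling these distributions can be constructed in polynomial time, without using the sets $T_\sigma$. We have
$$\mathrm{Ent}(X)-\mathrm{Ent}(Y_j)=KI_j-2.$$
The oracle therefore answers no on $(X,Y_j)$ for at least one $j$, and it answers yes whenever $\pi_j$ is live. We name a prefix for which the answer is no.

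Lemma 1 now finds the accepted input of any circuit that has exactly one. On every circuit the search takes polynomial time, and its result can be checked. By Fact 2 and repetition, circuit satisfiability is decidable in randomized polynomial time with the oracle. Fact 3 gives $NP\subseteq coAM$. ∎

**Corollary 2.** Unless $NP\subseteq coAM$, there is no constant $c$ for which weighted MAX-SAT has a backbone sketch of length $n^c$ and advantage $n^{-c}$, where $n$ is the number of variables.

**Proof.** Apply Theorem 2 with $k\ge3$ and $k>3c+1$. ∎

Theorem 2 covers, for example, a table of estimated backbone frequencies with $O(\log n)$ bits per variable. In weighted MAX-3-SAT, under the same assumption, no polynomial time method of producing the table guarantees advantage $n^{-0.49}$, whatever rule is used to read the table.

## 5. A Backbone Sketch of Nearly Optimal Length

This section shows that the exponent $k-1$ in Theorem 2 cannot be increased. The sketch records a rounded form of the statement that flipping the first variable does not improve the assignment (see Algorithm 1).

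---

**Algorithm 1**: Flip sketch for weighted MAX-$k$-SAT

**Input**: an instance on $n$ variables with a full backbone

**Output**: a string $\sigma$

**Begin**

1. write the satisfied weight as a multilinear polynomial $x_1\lambda(x_2,\dots,x_n)+\lambda'(x_2,\dots,x_n)$;
2. put $B=n^{k-1}$, and scale $\lambda$ by a positive number so that its largest absolute coefficient is $2B$;
3. round each coefficient to a nearest integer, obtaining $\tilde\lambda$;
4. return the list $\sigma$ of the coefficients of $\tilde\lambda$;

**End**

---

**Theorem 3.** Fix $k\ge2$, and let $T_\sigma=\{x:x_1\tilde\lambda(x)\ge-B/2\}$. Algorithm 1 is a deterministic backbone sketch for weighted MAX-$k$-SAT of length $O(n^{k-1}\log n)$ and advantage $9^{-k}$. Moreover, $T_\sigma$ always contains $x^*$.

**Proof.** The optimum is unique, so flipping $x_1$ strictly lowers its weight. Thus $x_1^*\lambda(x^*)>0$, and in particular $\lambda\ne0$. The polynomial $\lambda$ has degree at most $k-1$, and there are at most $B$ multilinear monomials of such degree in $n-1$ variables. The algorithm therefore runs in polynomial time and outputs at most $B$ integers from $[-2B,2B]$. Rounding changes the value of the scaled polynomial by at most $B/2$, so $x^*\in T_\sigma$.

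One coefficient of $\tilde\lambda$ has absolute value $2B$, so $\mathbb E\tilde\lambda^2\ge4B^2$. By Fact 4 and the Paley-Zygmund inequality,
$$\Pr\big[|\tilde\lambda|>B\big]\ge\Pr\big[\tilde\lambda^2>\tfrac14\mathbb E\tilde\lambda^2\big]\ge\tfrac9{16}\,9^{-(k-1)}.$$
The variable $x_1$ is independent of $\tilde\lambda$, so half of these assignments lie outside $T_\sigma$. Hence $\mu(T_\sigma)\le1-9^{-k}$. ∎

## 6. Conclusions

We have extended the intractability of the backbone from correct literals to much weaker information. For unrestricted clause length, every linear cut of inverse polynomial volume is NP-hard to find. For clause length $k\ge3$, the least length of a backbone sketch with constant advantage has exponent exactly $k-1$, unless $NP\subseteq coAM$.

These are worst-case statements, and they are consistent with the good behavior of backbone guided search on benchmarks [1, 2]. They show that, in the worst case, local optimality at a single variable is nearly the shortest useful statement about the optimum that can be found efficiently.

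Three questions remain open. Firstly, Lemma 3 needs three factors in each term, so Theorem 2 does not cover weighted MAX-2-SAT. Secondly, we do not know whether the condition $\alpha+2\beta<k-1$ is sharp when $\beta>0$. Thirdly, we have not proved Theorem 1 for a fixed clause length under the assumption $P\ne NP$ alone.

**References**

[1] Jiang H, Xuan J F, Hu Y. Approximating the backbone in the weighted maximum satisfiability problem. arXiv:1704.04775, 2017

[2] Zhang W X, Rangan A, Looks M. Backbone guided local search for maximum satisfiability. In: Proc. IJCAI, 2003, 1179-1186

[3] Kilby P, Slaney J, Thiébaux S, Walsh T. Backbones and backdoors in satisfiability. In: Proc. AAAI, 2005

[4] Hemaspaandra L A, Narváez D E. The opacity of backbones. In: Proc. AAAI, 2017

[5] Feige U, Langberg M, Nissim K. On the hardness of approximating NP witnesses. In: Proc. APPROX, 2000, 120-131

[6] Sheldon D, Young N E. Hamming approximation of NP witnesses. Theory of Computing, 2013, 9(22):685-702

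[7] Zabokritskiy (Yohananov) A L. Hamming approximation for strict 3-SAT with vanishing advantage. arXiv:2612.34664, 2026

[8] Jansen B M P, Włodarczyk M. Optimal polynomial-time compression for Boolean Max CSP. arXiv:2002.03443, 2020

[9] Sivakumar D. On membership comparable sets. Journal of Computer and System Sciences, 1999, 59(2):270-280

[10] Rabani Y, Shpilka A. Explicit construction of a small ε-net for linear threshold functions. SIAM Journal on Computing, 2010, 39(8):3501-3520. Corrigendum: 2022, 51(5):1692-1702

[11] Fortnow L, Santhanam R. Infeasibility of instance compression and succinct PCPs for NP. Journal of Computer and System Sciences, 2011, 77(1):91-106

[12] Dell H, van Melkebeek D. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. Journal of the ACM, 2014, 61(4):23

[13] Drucker A. New limits to classical and quantum instance compression. SIAM Journal on Computing, 2015, 44(5):1443-1479

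[14] Newman C M. Memory capacity in neural network models: rigorous lower bounds. Neural Networks, 1988, 1(3):223-238

[15] Krotov D, Hopfield J J. Dense associative memory for pattern recognition. In: Proc. NIPS, 2016

[16] Valiant L G, Vazirani V V. NP is as easy as detecting unique solutions. Theoretical Computer Science, 1986, 47:85-93

[17] Goldreich O, Vadhan S. Comparing entropies in statistical zero knowledge with applications to the structure of SZK. In: Proc. IEEE Conference on Computational Complexity, 1999

[18] Mahmoody M, Xiao D. On the power of randomized reductions and the checkability of SAT. In: Proc. IEEE Conference on Computational Complexity, 2010. Also ECCC TR09-139

[19] O'Donnell R. Analysis of Boolean Functions. Cambridge University Press, 2014, Chapter 9

[20] Boppana R B, Håstad J, Zachos S. Does co-NP have short interactive proofs? Information Processing Letters, 1987, 25(2):127-132
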